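\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\eps}{\epsilon}
\renewcommand{\paragraph}[1]{\vspace{0.15cm}\noindent{\bf #1}}
\title{A Generic Reduction from Deterministic Mergeable Summaries\\ to Spiking Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Hitron, Musco and Parter asked whether small-space streaming algorithms can be converted generically into small spiking neural networks. The obstacle is that an algorithm with $S$ bits of memory may have a program of length exponential in $S$, while a network must hold its program in its synapses.

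We show that, for deterministic mergeable summaries, the program can be discarded. Let $f$ be a total function of the frequency vector of a stream of at most $m$ items from $[n]$, computable in polynomial space from the list of nonzero frequencies. If $f$ has a deterministic mergeable summary with $S$ bits and error $\eps$, then it has a deterministic network with $\poly(S,\log nm)$ neurons and error $O(\eps\log m)$. We assume no smoothness, monotonicity or additivity of $f$, and the network is built from $f$ without access to the summary. For an arbitrary deterministic one-pass algorithm we obtain error $O(\eps(S+\log m)\log^3m)$. Hence, for exact deterministic computation of such functions, memory bits and neurons are equivalent up to a polynomial. Our networks may take exponentially many rounds per item.

Determinism cannot be dropped. We give a function of the same kind that has a randomized $O(\log n)$-bit linear sketch, and for which no network, even a randomized one, has $o(n^{1/4})$ neurons and takes $2^{o(n^{1/4})}$ rounds per item.
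\end{abstract}

\section{Introduction}
This paper compares two measures of the memory needed to follow a statistic of a long stream: the bits kept by a streaming algorithm, and the neurons of a spiking neural network (SNN).

\paragraph{The two models.}
A streaming algorithm reads items one at a time and is charged only for the bits it carries from one item to the next. Its transition table is free. An SNN is a recurrent network of threshold neurons. It is shown each item for a number of rounds called the \emph{persistence time}, and is charged for its non-input neurons. These neurons must carry both the data and the program.

\paragraph{The question.}
Hitron, Musco and Parter~\cite{HMP20} proved that small networks give small-space streaming algorithms. In the other direction they built networks for distinct elements, Count-Min and the median, and for maintaining (but not decoding) a linear sketch. Their Question~1 asks for a generic reduction, and they point to the length of the algorithm's description as the reason why one might not exist.

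A direct simulation is too expensive. An automaton with $2^S$ states can require $2^{\Omega(S)}$ neurons~\cite{ADO91}; see also~\cite{HH96}. Some condition on the statistic is also needed, since a network that follows $f$ can in particular evaluate $f$ on streams with few distinct items. So suppose that this evaluation is possible in small space. Can a long program still save memory?

\paragraph{Earlier generic reductions.}
Turnstile algorithms for sufficiently long streams can be replaced by linear sketches~\cite{LNW14}, but the sketch and its decoder may have very long descriptions. Kallaugher and Price~\cite{KP20} make this reduction explicit for deterministic algorithms. Feldman et al.~\cite{FMS+10} turn deterministic streaming algorithms for exact order-invariant functions into mergeable ones. Both of these reductions call the original algorithm as a subroutine, so they inherit its description.

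Merge-and-reduce algorithms~\cite{MP80,BCEG07,KL19,BPSV26} do have short programs. They repeatedly replace a block of items by a smaller weighted block, which can be found by exhaustive search. Their analysis uses that the objective is a sum over items, so that the error made on a block is proportional to its share of the total. For a general function, each replacement may use up the entire error budget.

\subsection{Our Results}
A \emph{statistic} is a total function $f$ from frequency vectors $x\in\mathbb N^n$ with $\sum_ix_i\le m$ to $w$-bit integers. Errors are additive, and the error bound $\eps$ is a nonnegative integer; real values are handled by scaling. Let $E(k)$ be the space used by a fixed Turing machine to compute $f(x)$ from $n$, $m$ and the list of nonzero entries of $x$, when there are at most $k$ of them. We call $f$ \emph{explicit} if $w\le\poly(\log nm)$ and $E(k)\le\poly(k,\log nm)$. This allows NP-hard statistics, such as the maximum cut of a stream of edges.

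\subsubsection{Deterministic Mergeable Summaries Yield Small SNNs}
A summary is \emph{mergeable} if the summaries of two data sets can be combined into one for their union, with no loss in size or accuracy~\cite{FMS+10,ACH+13}. Deterministic linear sketches and the Misra--Gries summary are examples. Our main theorem applies to all deterministic mergeable summaries, with arbitrary tables for merging and decoding.

\begin{theorem}[Mergeable Summaries]\label{thm:main}
Suppose that a statistic $f$ has a deterministic mergeable summary with $S$ bits and error $\eps$. Then there is a deterministic SNN for $f$ with error $O(\eps\log m)$ and
\[
\poly(S,\log nm,w)+O(E(k))
\]
neurons, where $k=\poly(S,\log m)$. Its weights lie in $\{-1,0,1\}$, and its persistence time is at most exponential in its size.
\end{theorem}

The network depends only on the machine that evaluates $f$ and on the numbers $n,m,w,S,\eps$. The summary appears only in the analysis. The proof first gives an ordinary uniform streaming algorithm, with the same bound on its total workspace.

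\begin{corollary}\label{cor:rel}
Let $\varphi$ be an explicit statistic with positive values. Suppose that for every $\gamma\in(0,1)$ it has a deterministic mergeable summary with $\poly(1/\gamma,\log nm)$ bits and approximation factor $1+\gamma$. Then for every such $\gamma$ it has a deterministic SNN with $\poly(1/\gamma,\log nm)$ neurons, approximation factor $1+\gamma$, and persistence time at most exponential in its size.
\end{corollary}

\subsubsection{Arbitrary Deterministic Algorithms}
Without mergeability we get a larger error, which still vanishes for exact algorithms.

\begin{theorem}[One-Pass Algorithms]\label{thm:onepass}
Suppose that a statistic $f$ has a deterministic one-pass algorithm with $S$ bits and error $\eps$. Then there is a deterministic SNN for $f$ with error $O(\eps(S+\log m)\log^3m)$ and $O(k\log(nm)+w+E(k))$ neurons, where $k=O((S+\log m)\log^2m)$. Its weights and persistence time are as in Theorem~\ref{thm:main}.
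\end{theorem}

A deterministic network is itself a streaming algorithm that stores one bit per neuron~\cite{HMP20}. So, when persistence time is not restricted, the bits and the neurons needed to compute an explicit statistic exactly and deterministically determine each other up to a polynomial in these quantities and $\log nm$. If $w=O(\log nm)$ and $E(k)=O(k\log nm)$, they agree up to polylogarithmic factors.

\subsubsection{Randomized Summaries Do Not Yield Small SNNs}
\begin{theorem}[Separation]\label{thm:sep}
For every large enough $k$ there is a Boolean statistic with $n,m=\Theta(k^4)$ that can be evaluated in space linear in its input list and has the following properties. It has a randomized linear sketch with $O(\log n)$ bits and success probability $9/10$. No SNN with at most $k$ neurons and persistence time at most $2^k$ computes it with probability $2/3$, even with random real weights and sigmoidal spiking.
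\end{theorem}

\paragraph{What remains open.}
These results concern the number of neurons; we do not obtain fast networks, and the polynomial in Theorem~\ref{thm:main} has large degree. We do not know whether its factor $\log m$ is needed, or whether its error bound holds for algorithms that are not mergeable.

\subsection{Preliminaries}
Logarithms are binary and $n,m\ge2$. The \emph{length} of $x\in\mathbb N^n$ is $|x|=\sum_ix_i$, and $x$ is \emph{$k$-sparse} if it has at most $k$ nonzero entries. Streams consist of insertions. A deletion can be treated as the insertion of an item from a second copy of the universe.

\paragraph{Spiking neural networks.}
We use the model of~\cite{HMP20}. The potential of a neuron is the total weight of its incoming edges from neurons that fired in the previous round, minus its bias. A deterministic neuron fires when its potential $p$ is nonnegative, and a sigmoidal neuron fires with probability $1/(1+e^{-p})$. All outgoing weights of a neuron have the same sign. There are $n$ input neurons, and item $i$ is presented by firing the $i$th one. With persistence time $\tau$, the $t$th item is presented in rounds $(t-1)\tau,\dots,t\tau-1$. The output neurons give the answer for the first $t$ items, in binary, in round $t\tau$. Non-input neurons are silent in round $0$, and only they are counted.

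\paragraph{Algorithms and summaries.}
A deterministic \emph{one-pass algorithm} with $S$ bits and error $\eps$ is an automaton over $[n]$ with at most $2^S$ states, whose output is within $\eps$ of $f$ after every stream of length at most $m$.

A deterministic \emph{mergeable summary} has at most $2^S$ states, a state for each item, a binary merge operation with a neutral state for the empty input, and an output for each state. It has error $\eps$ if merging any multiset of at most $m$ items, in any order and along any binary tree, gives an output within $\eps$ of $f$. The operation need not be associative or commutative. Merging the items one at a time gives a one-pass algorithm.

We fix the parameters
\[
\mu=\lceil\log(m+2)\rceil,\qquad s=S+\mu,\qquad r=(2s+1)\mu .
\]
Let $\cA$ be the given one-pass algorithm together with a length counter that stops at $m+1$. It has at most $2^s$ states. If two streams lead $\cA$ to the same state and one has length at most $m$, then they have the same length and their values of $f$ differ by at most $2\eps$.

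\subsection{Basic Tools}
\paragraph{From machines to networks.}
It is classical that recurrent networks simulate space-bounded machines; see, e.g.,~\cite{Orp96}. We need the following form.

\begin{lemma}\label{lem:machine}
Consider a fixed deterministic Turing machine with $M\ge\log n$ tape cells and arbitrary initial tape content. For each item, it receives the item in designated cells, runs until it halts, and leaves its answer in designated cells. Then a deterministic SNN with $O(M)$ neurons, weights in $\{-1,0,1\}$ and persistence time $2^{O(M)}$ gives the same answers.
\end{lemma}
\begin{proof}
Store the configuration in $O(M)$ one-bit registers, together with a step counter modulo $2^{cM}$. Choose $c$ so that the machine always halts before the counter wraps around. When the counter is zero, a step loads the current item and restarts the control. Otherwise it makes one move, or idles if the machine has halted. A step is computed by a constant-depth circuit of $O(M)$ AND, OR and NOT gates of unbounded fan-in, in which OR gates convert the input neurons to binary. By complementing some registers, we may assume that all start at zero; the answer cells can be initialized to zero.

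Make each gate a neuron, and let $P$ be the depth plus two. Add clock neurons $c_1,\dots,c_{P-1}$, where $c_{j+1}$ copies $c_j$, and $c_1$ fires when no clock neuron fired in the previous round. Thus $c_j$ fires in the rounds congruent to $j$ modulo $P$. For a register $v$ whose next value is given by the gate $g$, add neurons $v^+=c_{P-2}\wedge g$ and $v^-=c_{P-2}\wedge\neg g$, and let $v$ fire when $v+v^+-v^-\ge1$. Registers change only in rounds divisible by $P$, and each gate has settled when it is read. Take $\tau=P2^{cM}$. Finally, replace each non-input neuron by an excitatory and an inhibitory copy with the same incoming edges.
\end{proof}

\paragraph{Words with few letters.}
The next lemma says that a small automaton confuses some ordering of its whole alphabet with a word over a few letters. Confusing streams of many distinct items with repetitive ones is the idea behind the lower bounds of Chakrabarti and Kale~\cite{CK16}.

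\begin{lemma}\label{lem:letters}
In a deterministic automaton with $N$ states and $T\ge1$ letters, from any start state, some word that contains each letter exactly once reaches the same state as some word with at most $(\lfloor\log N\rfloor+1)(\lfloor\log T\rfloor+1)$ distinct letters.
\end{lemma}
\begin{proof}
We extend the two words in phases. Suppose that both have reached $q_0$, and let $R\neq\emptyset$ be the set of letters not yet used by the first word. Call a state $q$ \emph{attainable} if a word of distinct letters from $R$ leads from $q_0$ to $q$. Let $U_q$ be the letter set of a longest such word.

Let $V$ consist of $\lfloor\log N\rfloor+1$ independent uniform letters from $R$. If $|U_q|\le|R|/2$, then $\Pr[V\subseteq U_q]<1/N$. So we can fix a $V$ contained in no such $U_q$.

Among the attainable states that can also be reached from $q_0$ by a word over $V$, choose $q$ with $|U_q|$ largest. There is at least one candidate, namely $q_0$. We have $V\subseteq U_q$, since reading a letter of $V\setminus U_q$ from $q$ would give a better candidate. Hence $|U_q|>|R|/2$. Extend both words to reach $q$, and replace $R$ by $R\setminus U_q$. After at most $\lfloor\log T\rfloor+1$ phases, $R$ is empty.
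\end{proof}

Applying the lemma to $\cA$, with one letter for each occurrence of an item, gives the following.
\begin{corollary}\label{cor:sparse}
If $|z|\le m$, then some stream with frequency vector $z$ leads $\cA$ to the same state as some stream with an $r$-sparse frequency vector $z'$.
\end{corollary}

\paragraph{Exponentially large convex programs.}
A \emph{$D$-formula} is a tree of depth at most $D$ that computes a function $R(y)$ of variables named by $D$-bit strings. Each inner node takes the maximum or the average of a nonempty set of children, also named by $D$-bit strings. Each leaf is an affine form in at most $D$ variables, with $D$-bit rational coefficients, whose linear part has $\ell_1$ norm at most $1$. The formula is \emph{accessible in space $M$} if, given the path to a node, one can find its kind, recognize its children and output its affine form in space $M$.

We minimize such formulas by the Frank--Wolfe method~\cite{FW56} after smoothing~\cite{Nes05}. As in~\cite{JJUW11}, a small number of iterations leads to small space.

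\begin{lemma}\label{lem:solver}
For every $D$-formula $R$ accessible in space $M$, there is a point $y$ of the unit cube such that $R(y)$ is within $1/D$ of the minimum of $R$ on the cube. Its coordinates are rationals of $\poly(D)$ bits, and a fixed deterministic procedure computes any one of them in space $\poly(D)+O(M)$.
\end{lemma}
\begin{proof}
Replace each $\max_iv_i$ by $\lambda^{-1}\ln\sum_ie^{\lambda v_i}$, where $\lambda=4D^3$. The resulting function $V$ is convex, and $R\le V\le R+1/(4D)$. Along any direction of $\ell_\infty$ norm at most $1$, every node has first derivative at most $1$ in absolute value. The second derivative of a smoothed maximum is a weighted average of those of its children, plus $\lambda$ times a variance of their first derivatives. So the second derivative of $V$ along this direction is at most $\Lambda=\lambda D$.

Put $\alpha=1/(2\Lambda D)$ and $\xi=2^{-D}/(4D)$. Start from $y_0=0$. Given $y_t$, estimate each partial derivative of $V$ at $y_t$ to within $\xi$. Let $b_t$ be the indicator vector of the negative estimates, and set $y_{t+1}=(1-\alpha)y_t+\alpha b_t$. Then $b_t$ minimizes $\langle\nabla V(y_t),\cdot\rangle$ on the cube up to $2^D\xi=1/(4D)$. By convexity, the gap $e_t=V(y_t)-\min V$ satisfies
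\[
e_{t+1}\le(1-\alpha)e_t+\frac{\alpha}{4D}+\frac{\Lambda\alpha^2}{2}=(1-\alpha)e_t+\frac{\alpha}{2D}.
\]
Since $e_0\le1$, we have $e_t\le3/(4D)$ for $t=\lceil\alpha^{-1}\ln(4D)\rceil$. We take $y=y_t$.

The iterates are never stored. We estimate a partial derivative by a difference quotient with step $\xi/\Lambda$, which needs two values of $V$ to within $\xi^2/(4\Lambda)$. We evaluate $V$ by depth-first search, recomputing a coordinate of $y_t$ whenever a leaf needs it. At a smoothed maximum, we first find the largest value of a child and subtract it before exponentiating. Each node is $1$-Lipschitz in its children in the $\ell_\infty$ norm, so rounding errors only add along the depth and $\poly(D)$ bits of precision suffice. Thus a coordinate of $y_{t+1}$ takes $\poly(D)$ space in addition to one call for a coordinate of $y_t$. The recursion has depth $\poly(D)$, and all calls share the space used to access the formula.
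\end{proof}

\section{Networks from Safe Rewrites}\label{sec:cascade}
Both upper bounds use the same merge-and-reduce network. They differ in the rule used to shrink a block.

\begin{definition}[Blocks and Rewrites]
Let $K$ be a positive multiple of $8$. A \emph{block} $u$ is a list of $K$ entries, each an item with a positive integer weight, of total weight at most $m$. For $I\subseteq[K]$, let $u_I$ be the frequency vector of the entries in $I$. A \emph{rewrite} of $u$ is a pair $(I,J)$ with $|u_I|=|u_J|$ and $|I\setminus J|\ge K/8$. A \emph{rule} chooses a rewrite for every block, and the resulting $(u_I,u_J)$ are its \emph{pairs}.
\end{definition}

To apply a rewrite, delete the entries in $I\setminus J$ and double the weights of those in $J\setminus I$. This subtracts $u_I$, adds $u_J$, and leaves at most $7K/8$ entries. If $|I\triangle J|\ge K/4$ and $|u_I|=|u_J|$, then $(I,J)$ or $(J,I)$ is a rewrite. By Hoeffding's inequality, for each $I$,
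\begin{equation}\label{eq:ball}
\bigl|\{J:|I\triangle J|<K/4\}\bigr|\le2^Ke^{-K/8}.
\end{equation}

\begin{definition}[Safe Rule]
A rule is \emph{$\Delta$-safe} if
\[
\Bigl|f\Bigl(z+\sum_{j=1}^rc_ja_j\Bigr)-f\Bigl(z+\sum_{j=1}^rc_ja'_j\Bigr)\Bigr|\le\Delta
\]
for any $r$ of its pairs $(a_j,a'_j)$, not necessarily distinct, any $c\in\{0,\dots,m\}^r$ and any $r$-sparse $z$, provided that the two arguments have length at most $m$.
\end{definition}

\paragraph{Network description.}
The network has $L=6\mu$ buffers, numbered from $0$. A new item enters buffer $0$ with weight $1$. When a buffer holds $K$ entries, the rule is applied to them, and the surviving entries move one by one to the next buffer. At most $m(7/8)^\ell$ entries ever reach level $\ell$, and $m(7/8)^L<1$, so $L$ buffers suffice. After each item, the network evaluates $f$ on the sum of the buffers, which is $LK$-sparse. We implement this procedure by Lemma~\ref{lem:machine}.

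\paragraph{Correctness.}
Safety concerns only $r$ distinct pairs, whereas the network may use far more. The mere existence of $\cA$ closes this gap.

\begin{claim}\label{clm:drift}
Let $(a_1,a'_1),\dots,(a_T,a'_T)$ be any number of pairs of a $\Delta$-safe rule, and let $z\in\mathbb N^n$ satisfy $|z|+\sum_i|a_i|\le m$. Then $|f(z+\sum_ia_i)-f(z+\sum_ia'_i)|\le\Delta+4\eps$.
\end{claim}
\begin{proof}
We may assume $T\ge1$. Each $a_i$ is nonzero, so $T\le m$. Take $z'$ from Corollary~\ref{cor:sparse}, and let $q$ be the common state. Run two copies of $\cA$ from $(q,q)$ over the alphabet $[T]$. Letter $i$ feeds $a_i$ to the first copy and $a'_i$ to the second, each in sorted order. This automaton has at most $2^{2s}$ states.

By Lemma~\ref{lem:letters}, some ordering of $[T]$ reaches the same state as a word whose letter counts $c_i$ include at most $r$ nonzero values. The first copy shows that $z+\sum a_i$ and $z'+\sum c_ia_i$ have the same length, and that their values of $f$ differ by at most $2\eps$. In particular, $c_i\le m$. The second copy shows the same for the $a'_i$. Safety bounds the remaining difference by $\Delta$.
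\end{proof}

\begin{lemma}\label{lem:cascade}
Suppose that $f$ has a deterministic one-pass algorithm with $S$ bits and error $\eps$, and a $\Delta$-safe rule computable in space $M$. Then the network above has error at most $L(\Delta+4\eps)$ and $O(LK\log(nm)+w+M+E(LK))$ neurons.
\end{lemma}
\begin{proof}
Fix a prefix of the stream. Let $x_\ell$ be the sum of the current contents of buffers $0,\dots,\ell-1$ and of all entries that have ever reached level $\ell$. Then $x_0$ is the true frequency vector, and $x_L$ is the sum of the buffers. The blocks rewritten at level $\ell$ are disjoint parts of $x_\ell$. So if their pairs are $(a_i,a'_i)$, we have $x_\ell=z+\sum a_i$ and $x_{\ell+1}=z+\sum a'_i$ for some $z\in\mathbb N^n$. Apply Claim~\ref{clm:drift} at each level. The size bound follows from Lemma~\ref{lem:machine}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onepass}]
Let $K=8s\mu$. The rule picks the first rewrite whose pair $(a,a')$ satisfies
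\begin{equation}\label{eq:test}
|f(z+2^ia)-f(z+2^ia')|\le2\eps
\end{equation}
for all $0\le i<\mu$ and all $r$-sparse $z$ with $|z|+2^i|a|\le m$.

Such a rewrite exists. Label $I\subseteq[K]$ by the $\mu$ states that $\cA$ reaches on the sorted streams $2^iu_I$. Some label is shared by at least $2^{K-s\mu}>2^Ke^{-K/8}$ sets. By~\eqref{eq:ball}, two of them form a rewrite. It satisfies~\eqref{eq:test}, as we see by feeding $z$ to $\cA$ afterwards.

By Corollary~\ref{cor:sparse}, a pair that passes the test satisfies~\eqref{eq:test} for all $z$ of admissible length, with $6\eps$ in place of $2\eps$. Writing each $c_j$ in binary and exchanging one term at a time shows that the rule is $6\eps r\mu$-safe. Exhaustive search computes the rule in space $O((K+r)\log(nm)+w+E(K+r))$. Lemma~\ref{lem:cascade} now gives error $O(\eps s\mu^3)$, with $k=O(s\mu^2)$.
\end{proof}

\section{Mergeable Summaries Yield Safe Rules}\label{sec:main}
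We now construct an $11\eps$-safe rule. Assume $\eps\ge1$, since Theorem~\ref{thm:onepass} covers $\eps=0$. We may also assume $\eps<2^w$.

\paragraph{The challenge and our approach.}
Exchanging vectors that have the same summary is safe, but the network cannot tell which vectors these are. It sees only $f$, which differs from the output of the summary by noise of size $\eps$. A test such as~\eqref{eq:test} must tolerate this noise. It may therefore accept rewrites that make a real error of size $\eps$, and $r$ such errors can add up.

We first remove enough of the noise to make comparisons at scale $\eps/r$. To do so, we relax the property of having few states to a convex condition, and optimize. This gives a distribution on pairs for each block. We then use the unknown summary to prove that nearly all of these pairs belong to a single safe family. A second convex program selects one pair for each block. The passage from scale $\eps$ to scale $\eps/r$ was suggested by the almost-periodicity theorem of Croot and Sisask~\cite{CS10}, although we have no group structure and do not use that theorem.

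\paragraph{Parameters.} Set
\[
\eta=\frac{\eps}{r},\qquad d=32sr^2,\qquad\beta=\frac{2^{-2s}}{10r},\qquad\delta=\frac{\beta^r}{5r},\qquad K=8\bigl(s+d\lceil\log(1/\delta)\rceil+2\bigr).
\]
Then $K=\poly(s)$ and $e^{-K/8}\le2^{-s}\delta^d/3$.

\paragraph{The visible table and the hidden table.}
Let $\cB$ be the set of $K$-sparse vectors of length at most $m$. A \emph{point} is a tuple $(a_1,\dots,a_r;c,z)$, where $a_j\in\cB$, $c\in\{0,\dots,m\}^r$, and $z$ is $r$-sparse with $|z|\le m$. Define
\[
F(a_1,\dots,a_r;c,z)=f\Bigl(z+\sum_jc_ja_j\Bigr),
\]
and let $F$ be $0$ if the argument is longer than $m$.

The \emph{type} $h(a)$ consists of $|a|$ and the summary of $a$ along a fixed merge tree. There are at most $2^s$ types. Define $G(a_1,\dots,a_r;c,z)$ as the output obtained by merging the summary of $z$ with $c_j$ copies of the summary of each $a_j$, in a fixed order. Again let it be $0$ if the total length exceeds $m$. Then
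\begin{equation}\label{eq:hidden}
\|F-G\|_\infty\le\eps,\qquad\text{and $G$ depends on each $a_j$ only through $h(a_j)$.}
\end{equation}
The rule may evaluate $F$. The maps $G$ and $h$ are used only in proofs.

A \emph{context} $\kappa$ consists of an index $j$ and all coordinates of a point other than $a_j$. For a table $g$, we write $g(a;\kappa)$ for its value when $a$ fills the empty slot. For $a_0\in\cB$, let
\[
N(a_0)=\bigl\{a\in\cB:\ |a|=|a_0|\text{ and }|F(a;\kappa)-F(a_0;\kappa)|\le2\eps\text{ for all }\kappa\bigr\}.
\]
By~\eqref{eq:hidden}, this set contains every vector in $\cB$ of the same type as $a_0$.

In this section, \emph{computable} means computable in space $\poly(s,\log n,w)+O(E(rK+r))$. Points and contexts have descriptions of $\poly(s,\log n)$ bits, so $F$ and membership in $N(a_0)$ are computable.

\subsection{Denoising the Table}
For a real table $g$ and independent uniform signs $\sigma_i\in\{-1,1\}$, define
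\[
R(g)=\max_{a_0}\ \max_{\kappa_1}\E_{\sigma_1}\cdots\max_{\kappa_d}\E_{\sigma_d}\ \max_{a\in N(a_0)}\ \frac1d\sum_{i=1}^d\sigma_i\,g(a;\kappa_i).
\]
This is a sequential Rademacher complexity in the sense of~\cite{RST15}.

\begin{claim}\label{clm:denoise}
There is a computable table $g$, with rational entries, such that $\|g-F\|_\infty\le\eps$ and $R(g)\le2\eta$.
\end{claim}
\begin{proof}
We first show that $R(G)\le\eta$. Fix $a_0$ and a strategy that chooses each $\kappa_i$ from $\sigma_1,\dots,\sigma_{i-1}$. The sum $\sum_i\sigma_iG(a_0;\kappa_i)$ has mean zero, so it suffices to bound the expected maximum over $a\in N(a_0)$ of
\[
X_a=\sum_{i=1}^d\sigma_i\bigl(G(a;\kappa_i)-G(a_0;\kappa_i)\bigr).
\]
Each $X_a$ is a sum of martingale differences bounded by $4\eps$, so $\E e^{tX_a}\le e^{8t^2\eps^2d}$. By~\eqref{eq:hidden}, there are at most $2^s$ distinct variables $X_a$. Hence $\E\max_aX_a\le s/t+8t\eps^2d$ for every $t>0$. The best choice of $t$ gives $4\eps\sqrt{2sd}=d\eta$.

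Now write $g=F+\eps(2y-1)$, where $y$ has one coordinate in $[0,1]$ for each point. As a function of $y$, the quantity $R(g)/(2\eps)$ is a $D$-formula for some $D=\poly(s,\log n,w)$ with $D\ge2r$, and access to it is computable. The table $G$ corresponds to a point of the cube. Lemma~\ref{lem:solver} therefore gives a computable $g$ with $R(g)\le\eta+2\eps/D\le2\eta$.
\end{proof}

Fix this $g$. It need not recover $G$; we know only that $\|g-G\|_\infty\le2\eps$.

\subsection{A Distribution on Pairs for Each Block}
We split the subsets of a block until no context separates them. This is the way Malliaris and Shelah~\cite{MS14} find homogeneous sets when the Littlestone dimension~\cite{Lit88} is bounded.

\begin{claim}\label{clm:family}
For each block $u$ there is a nonempty family $\cI_u$ of subsets of $[K]$, with computable membership, such that for independent uniform $I,J\in\cI_u$:
\begin{enumerate}
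\item[(i)] $(I,J)$ is a rewrite with probability at least $1/3$;
\item[(ii)] for every fixed context $\kappa$, we have $\Pr\bigl[|g(u_I;\kappa)-g(u_J;\kappa)|>5\eta\bigr]\le4\delta$.
\end{enumerate}
\end{claim}
\begin{proof}
At least $2^{K-s}$ of the sets $I$ give vectors $u_I$ of the same type. So for some $a_0$, the family $\cI_0=\{I:u_I\in N(a_0)\}$ has at least $2^{K-s}$ members. Say that a family $\cI$ \emph{splits} if there are a context $\kappa$ and an entry $\theta$ of $g$ such that each of
\[
\{I\in\cI:g(u_I;\kappa)\le\theta\}\qquad\text{and}\qquad\{I\in\cI:g(u_I;\kappa)\ge\theta+5\eta\}
\]
has at least $\delta|\cI|$ members. Grow a binary tree from $\cI_0$, giving these two children to each node of depth less than $d$ that splits.

Suppose that the tree is complete to depth $d$. Follow it in the definition of $R(g)$: play the context of the current node, and move to the upper child if $\sigma_i=1$ and to the lower child otherwise. At the leaf, choose any member $I$ and play $a=u_I$. If $\theta_i$ is the threshold at step $i$, then
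\[
\sigma_i\bigl(g(a;\kappa_i)-\theta_i-5\eta/2\bigr)\ge5\eta/2 .
\]
The term $\sigma_i(\theta_i+5\eta/2)$ has mean zero. So $R(g)\ge5\eta/2$, contradicting Claim~\ref{clm:denoise}.

Hence some family of size at least $\delta^d2^{K-s}$ does not split, and it is described by a vector $a_0$ and fewer than $d$ threshold conditions. Let $\cI_u$ be the family given by the first description with these properties. Descriptions have polynomial length, and both size and splitting can be checked by enumeration. So membership in $\cI_u$ is computable.

All vectors $u_I$ with $I\in\cI_u$ have the same length. By~\eqref{eq:ball} and the choice of $K$, we have $|I\triangle J|\ge K/4$ with probability at least $2/3$. Part~(i) follows by symmetry.

For~(ii), let $\theta$ be the least value with $\Pr[g(u_I;\kappa)\le\theta]\ge\delta$. Then $\Pr[g(u_I;\kappa)<\theta]<\delta$. Since $\cI_u$ does not split, also $\Pr[g(u_I;\kappa)\ge\theta+5\eta]<\delta$. So the values for $I$ and $J$ both lie in $[\theta,\theta+5\eta)$ with probability at least $1-4\delta$.
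\end{proof}

\subsection{Popular Pairs Are Jointly Safe}
Claim~\ref{clm:family} is a probabilistic statement about one context at a time. We turn it into a worst-case statement by using the fact that there are few types.

Call $(a,a')\in\cB^2$ \emph{popular} if there is a block $u$ such that, for independent uniform $I,J\in\cI_u$,
\[
\Pr\bigl[h(u_I)=h(a)\text{ and }h(u_J)=h(a')\bigr]\ge\beta .
\]
There are at most $2^{2s}$ pairs of types. So for every block $u$,
\begin{equation}\label{eq:unpopular}
\Pr\bigl[(u_I,u_J)\text{ is not popular}\bigr]\le2^{2s}\beta=\frac1{10r}.
\end{equation}
A \emph{conflict} is a sequence of $r$ pairs $(a_j,a'_j)\in\cB^2$ such that, for some $c$ and $z$,
\[
|F(a_1,\dots,a_r;c,z)-F(a'_1,\dots,a'_r;c,z)|>11\eps .
\]

\begin{claim}\label{clm:popular}
Every conflict contains a pair that is not popular.
\end{claim}
\begin{proof}
Let $(a_j,a'_j)$ be popular for all $j$, and fix $c$ and $z$. Independently for each $j$, draw a pair $(b_j,b'_j)$ from the distribution of a block that witnesses the popularity of $(a_j,a'_j)$. With probability at least $\beta^r$, we have $h(b_j)=h(a_j)$ and $h(b'_j)=h(a'_j)$ for all $j$.

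Consider the points $p_j=(b'_1,\dots,b'_j,b_{j+1},\dots,b_r;c,z)$ for $0\le j\le r$. The points $p_{j-1}$ and $p_j$ differ only in slot $j$, and their common context is independent of $(b_j,b'_j)$. By Claim~\ref{clm:family}(ii), we have $|g(p_0)-g(p_r)|\le5r\eta=5\eps$ except with probability at most $4r\delta<\beta^r$.

So some outcome has both properties. For this outcome, $\|g-G\|_\infty\le2\eps$ gives $|G(p_0)-G(p_r)|\le9\eps$. By~\eqref{eq:hidden}, these two values of $G$ do not change when we replace each $b_j$ by $a_j$ and each $b'_j$ by $a'_j$. Passing from $G$ to $F$ adds at most $2\eps$.
\end{proof}

\subsection{Selecting the Rewrites}
We cannot test whether a pair is popular, but we can recognize conflicts. We therefore compute a fractional hitting set for the conflicts, and choose pairs of small weight.

\begin{claim}\label{clm:rule}
There is a computable $11\eps$-safe rule.
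\end{claim}
\begin{proof}
For $y:\cB^2\to[0,1]$, let $R'(y)$ be the maximum of the quantities
\[
\frac1r\Bigl(1-\sum_{j=1}^ry(a_j,a'_j)\Bigr)\quad\text{over all conflicts},\qquad\E_{I,J\in\cI_u}y(u_I,u_J)\quad\text{over all blocks }u.
\]
This is a $D$-formula for some $D=\poly(s,\log n)$ with $D\ge10r$, and access to it is computable. By Claim~\ref{clm:popular} and~\eqref{eq:unpopular}, the indicator of the pairs that are not popular has value at most $1/(10r)$. So Lemma~\ref{lem:solver} gives a computable $y$ with $R'(y)\le1/(5r)$.

Under this $y$, every conflict has total weight at least $4/5$. By Claim~\ref{clm:family}(i), every block $u$ has a rewrite with $y(u_I,u_J)\le3/(5r)$. The rule picks the first such rewrite. Any $r$ of its pairs have total weight at most $3/5$, so they do not form a conflict.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A mergeable summary gives a one-pass algorithm. Apply Lemma~\ref{lem:cascade} to the rule of Claim~\ref{clm:rule}. The error is at most $15\eps L=90\eps\mu$. The statistic is evaluated only on $k$-sparse vectors, where $k=\max\{LK,\,rK+r\}=\poly(s)$. The weights and the persistence time are those of Lemma~\ref{lem:machine}.
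\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rel}]
Let $b=\lceil C\mu/\gamma\rceil$ for a large constant $C$. Let $f(x)$ be a nonnegative integer within $1$ of $b\ln\varphi(x)$, computed from $\varphi(x)$ by a fixed numerical procedure. A summary for $\varphi$ with approximation factor $1+1/b$ gives one for $f$ with error $2$. The machine behind Theorem~\ref{thm:main} therefore estimates $\ln\varphi$ to within $O(\mu/b)$, which is at most $\gamma/4$ for large $C$. Let it exponentiate this estimate, keeping $O(\log(2/\gamma))$ fractional bits, before Lemma~\ref{lem:machine} is applied.
\end{proof}

\section{Randomized Summaries Do Not Yield Small SNNs}
A fingerprint can recognize one particular dense input, and a long program can then answer questions about it. We choose this input by diagonalization, in the manner of Kannan~\cite{Kan82}.

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
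Let $N=k^4$. A \emph{predictor} is a program of at most $N/100$ bits, for a fixed universal machine with constant-factor space overhead, that on every $j\in[k]^4$ halts within space $N$ and outputs a multiple $p_j\in[0,1]$ of $2^{-10}$. Its \emph{score} on a string $H\in\{0,1\}^{[k]^4}$ is the average of $1-|p_j-H_j|$. For uniform $H$, Hoeffding's inequality shows that a given predictor scores at least $0.6$ with probability at most $e^{-N/50}$. So there is a string on which all predictors score less than $0.6$. Let $H$ be the first such string. Exhaustive search finds it in space $O(N)$.

\paragraph{The statistic.}
The universe has $2N$ \emph{data} items $(j,b)\in[k]^4\times\{0,1\}$ and $4k$ \emph{address} items $(i,t)\in[4]\times[k]$. Let $m=N+4$. Set $f(x)=1$ if $x$ consists of one copy of every $(j,H_j)$ and of four address items $(1,t_1),\dots,(4,t_4)$ with $H_{(t_1,\dots,t_4)}=1$. Otherwise set $f(x)=0$. An input list with fewer than $N$ entries has value $0$, and a longer list leaves room to compute $H$. So $f$ can be evaluated in linear space.

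\paragraph{The sketch.}
Number the data items, choose a prime $q\in[10n,20n]$, and draw $\zeta\in\mathbb F_q$ uniformly. Keep $\sum_ax_a\zeta^a$ modulo $q$, where $a$ ranges over the data items. For each $i\in[4]$, also keep the number of address items $(i,t)$ and the sum of their values $t$. The decoder has $H$ in its table. It compares the fingerprint with that of the correct data, checks that the four counts equal $1$, and looks up the addressed bit. Incorrect data pass with probability at most $n/q\le1/10$.

\paragraph{The lower bound.}
Suppose that a network with at most $k$ neurons and persistence time $\tau\le2^k$ succeeds with probability $2/3$. Present the correct data, followed by a uniform address $j$. We can fix the weights, and the firing state after the data, so that the network still outputs $H_j$ with probability at least $2/3$ on average over $j$. From then on, each neuron depends on at most $5k$ binary signals.

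We next shorten the weights. For a deterministic neuron, scale so that every negative potential is at most $-1$, and record for each pattern of signals whether the potential is at least $0$ or at most $-1$. For a sigmoidal neuron, record for each pattern that the potential is at least $2k$, or at most $-2k$, or between two given consecutive multiples of $2^{-2k}$. In either case we get a feasible system of linear inequalities in at most $5k+1$ unknowns, with coefficients in $\{-1,0,1\}$ and $O(k)$-bit right-hand sides. By Cramer's rule, it has a rational solution with $O(k\log k)$ bits per entry. Using this solution changes each firing probability by at most $2^{-2k}$. Over the remaining $4\tau$ rounds, the output probability changes by at most $4k2^{-k}$.

The new weights, the firing state and $\tau$ take $O(k^3\log k)$ bits. Given $j$, the output probability is a sum of entries of a product of four $\tau$th powers of stochastic matrices of dimension at most $2^k$. Recursive squaring has depth $O(k)$ and needs $O(k)$ bits of precision. So it computes this probability to within $2^{-10}$ in space $O(k^3\log k)$, including the description. For large $k$, this gives a predictor with score above $0.6$, a contradiction.
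\end{proof}

\end{document}
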